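# Elementary Proofs for Distributionally Robust Second-Order Stochastic Dominance

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives self-contained proofs of two results of Peng and Delage. The first is their axiomatic characterization of distributionally robust dominance, for bounded random variables on a non-atomic ambiguous probability space. It follows by direct substitution, and no new method is claimed. The second is their multistage robust reformulation of dominance constraints, for integrable performance functions and a type-1 Wasserstein ball of finite positive radius around an empirical distribution. Here the appeal to Wasserstein strong duality is replaced by an explicit multiplier, which is verified by mixing two perturbed samples.

## 1. Introduction

### 1.1 Stochastic Dominance

**Definition 1 (Second-Order Stochastic Dominance, SOSD).** Let $X,Y$ be integrable under $\mathbb P$, with distribution functions $F_X^{\mathbb P},F_Y^{\mathbb P}$. Write $X\succeq_{(2)}^{\mathbb P}Y$, or $F_X^{\mathbb P}\succeq_{(2)}F_Y^{\mathbb P}$, when

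$$\int_{-\infty}^tF_X^{\mathbb P}(\eta)\,d\eta\le\int_{-\infty}^tF_Y^{\mathbb P}(\eta)\,d\eta\qquad\forall t\in\mathbb R.$$

Since $(t-X)^+=\int_{-\infty}^t\mathbf 1\{X\le\eta\}\,d\eta$, Tonelli's theorem makes this equivalent to

$$\mathbb E_{\mathbb P}\big[(t-X)^+-(t-Y)^+\big]\le0\qquad\forall t\in\mathbb R.\tag{1}$$

**Definition 2 (Distributionally Robust SOSD, DRSOSD [Dentcheva and Ruszczyński 2010]).** For a nonempty family $\mathcal P$ of probability measures, write $X\succeq_{(*)}Y$ when $X\succeq_{(2)}^{\mathbb P}Y$ for every $\mathbb P\in\mathcal P$.

### 1.2 Data-Driven DRSOSD Constraints

Fix a Borel set $\Xi\subseteq\mathbb R^m$, any norm $\|\cdot\|$, and observations $\hat\xi_1,\dots,\hat\xi_M\in\Xi$ with empirical distribution $\hat{\mathbb P}$.

**Definition 3 (Type-1 Wasserstein Ambiguity Set).** The set $\mathcal P^1_W(\hat{\mathbb P},\epsilon)$ consists of the distributions $\mathbb P$ on $\Xi$ with $\inf_\pi\mathbb E_\pi\|\xi-\zeta\|\le\epsilon$. The infimum runs over all couplings $\pi$ of $\xi\sim\mathbb P$ and $\zeta\sim\hat{\mathbb P}$.

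Given a performance function $f$ and a benchmark $f_0$, [Peng and Delage 2022, 2024] study

$$[\text{WDRSOSDCP}]\qquad\min_{x\in\mathcal X}\ c^\top x\quad\text{s.t.}\quad f(x,\xi)\succeq_{(2)}^{\mathbb P}f_0(\xi)\quad\forall\,\mathbb P\in\mathcal P^1_W(\hat{\mathbb P},\epsilon).$$

### 1.3 Outline

The statements below follow the presentation [Peng and Delage 2022], which omits proofs. I have not compared my arguments with those of the journal version. The presentation has two candidates for a main theorem, and both are proved at full strength.

- **Section 2** treats the axiomatic characterization, the only statement headed "Theorem". The proof uses each axiom once, and in general none can be dropped. It is the obvious argument, so for this statement I cannot claim to improve on what is known.
- **Section 3** treats the reformulation on which the solution algorithm rests. This is where the simplification lies. The proof uses no duality, minimax or separation theorem, and it needs no convexity or compactness assumption.

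## 2. Axiomatic Motivation

Let $(\Omega,\mathcal F,\mathcal P)$ be non-atomic in the sense of [Delage et al. 2019]: some random variable $V:\Omega\to(0,1)$ is uniform under every $\mathbb P\in\mathcal P$. Put $\mathcal L_\infty:=\bigcap_{\mathbb P\in\mathcal P}\mathcal L_\infty(\Omega,\mathcal F,\mathbb P)$. Let $\mathcal U$ be the set of $X\in\mathcal L_\infty$ that have the same distribution function $F_X$ under all members of $\mathcal P$.

For every $X\in\mathcal L_\infty$ and $\mathbb P\in\mathcal P$ there is a copy

$$X^{\mathbb P}\in\mathcal U\quad\text{with}\quad F_{X^{\mathbb P}}=F_X^{\mathbb P}.\tag{2}$$

This is the classical quantile transform. The function $Q(u):=\min\{t:F_X^{\mathbb P}(t)\ge u\}$ is bounded on $(0,1)$, and $\{Q(V)\le t\}=\{V\le F_X^{\mathbb P}(t)\}$. Hence $Q(V)$ is such a copy. Any other choice of copies works equally well below.

**Theorem 1 (Characterization of DRSOSD; Peng and Delage).** Let $\succeq$ be a binary relation on $\mathcal L_\infty$ with the following properties.

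- **(A1) SOSD on $\mathcal U$.** For $X,Y\in\mathcal U$, $X\succeq Y$ is equivalent to $F_X\succeq_{(2)}F_Y$.
- **(A2) Ambiguity Monotonicity.** $X\succeq Y$ holds whenever $X^{\mathbb P}\succeq Y^{\mathbb P}$ holds for all $\mathbb P\in\mathcal P$.
- **(A3) Maximal Ambiguity Indecisiveness.** $X\succeq Y$ fails whenever $X^{\mathbb P}\succeq Y^{\mathbb P}$ fails for some $\mathbb P\in\mathcal P$.

Then $\succeq$ coincides with $\succeq_{(*)}$.

*Proof.* For $X,Y\in\mathcal L_\infty$,

$$X\succeq Y\ \overset{\text{(A2), (A3)}}{\iff}\ X^{\mathbb P}\succeq Y^{\mathbb P}\ \ \forall\mathbb P\in\mathcal P\ \overset{\text{(A1), (2)}}{\iff}\ F_X^{\mathbb P}\succeq_{(2)}F_Y^{\mathbb P}\ \ \forall\mathbb P\in\mathcal P.\qquad\blacksquare$$

**Remark 1 (Each axiom is needed).** Suppose $\mathcal P$ has at least two members. Choose an event $A$ and $\mathbb P_1,\mathbb P_2\in\mathcal P$ with $\mathbb P_1(A)<\mathbb P_2(A)$. Each of the following relations satisfies two axioms and differs from $\succeq_{(*)}$.

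- The relation containing all pairs satisfies (A2) and (A3), but has $0\succeq1$.
- The restriction of $\succeq_{(*)}$ to pairs in $\mathcal U$ satisfies (A1) and (A3), but has $\mathbf 1_A\not\succeq0$.
- The relation $\succeq_{(2)}^{\mathbb P_1}$ satisfies (A1) and (A2). Under it, the constant $\mathbb P_1(A)$ dominates $\mathbf 1_A$ by Jensen's inequality. Under $\mathbb P_2$, this pair violates (1) at $t=1$.

## 3. Multistage Robust Optimization Reformulation

### 3.1 Relevant Studies

Reformulations of this kind are normally obtained from strong duality for worst-case expectations over a Wasserstein ball.

- [Mohajerin Esfahani and Kuhn 2018] derive that duality from conic duality for moment problems.
- [Blanchet and Murthy 2019] use infinite-dimensional Fenchel duality and approximation by compact sets.
- [Mei et al. 2022] study Wasserstein DRSOSD constraints independently of Peng and Delage, and import strong duality as a lemma.
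- [Gao and Kleywegt 2023] analyze first-order conditions at a dual minimizer and combine two transport maps into a nearly worst-case distribution. The mixing of two perturbations in Step 3 below is borrowed from them.
- [Zhang et al. 2025] give the shortest published proof I know, and the closest to the one here. They show that the worst-case value is concave in the radius, compute its Legendre transform, and apply the biconjugation theorem. Their result also covers non-empirical centers and general costs. A variant takes a supergradient of the value function instead [arXiv:2612.46033, Proposition EC.1].

The proof below never varies the radius and never forms a value function. Its formula for $\lambda$ is the classical device for eliminating one unknown from linear inequalities, familiar from Fourier–Motzkin elimination and the one-dimensional step of the Hahn–Banach theorem. The restriction of thresholds in Step 1 goes back to [Dentcheva and Ruszczyński 2003] for discrete benchmarks.

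### 3.2 Statement and Proof

**Assumption 1.** The functions $f_0$ and $f(x,\cdot)$, for $x\in\mathcal X$, are real-valued, Borel, and integrable under every $\mathbb P\in\mathcal P^1_W(\hat{\mathbb P},\epsilon)$.

This only ensures that the dominance constraint is defined. It holds in the setting of Peng and Delage, whose functions are continuous on a compact $\Xi$.

Define

$$g(x,\xi,t):=(t-f(x,\xi))^+-(t-f_0(\xi))^+,\qquad\bar{\mathcal T}:=\Big\{t\in\mathbb R:\inf_\Xi f_0\le t\le\sup_\Xi f_0\Big\},$$

and

$$\begin{aligned}L(x,t):=\inf_{\lambda\ge0,\ q\in\mathbb R^M}\quad&\lambda\epsilon+\frac1M\sum_{i=1}^Mq_i\\ \text{s.t.}\quad&g(x,\xi,t)-\lambda\|\xi-\hat\xi_i\|\le q_i\qquad\forall\xi\in\Xi,\ i=1,\dots,M.\end{aligned}\tag{3}$$

**Theorem 2 (Multistage Reformulation; Peng and Delage).** Let Assumption 1 hold and let $0<\epsilon<\infty$. Then WDRSOSDCP has the same feasible set, and hence the same optimal value and optimal solutions, as

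$$\min_{x\in\mathcal X}\ c^\top x\quad\text{s.t.}\quad L(x,t)\le0\quad\forall t\in\bar{\mathcal T}.$$

*Proof.* Fix $x\in\mathcal X$.

**Step 1: Only thresholds in $\bar{\mathcal T}$ matter.** By (1), $x$ is feasible in WDRSOSDCP exactly when, for every $t\in\mathbb R$,

$$\mathbb E_{\mathbb P}[g(x,\xi,t)]\le0\qquad\forall\,\mathbb P\in\mathcal P^1_W(\hat{\mathbb P},\epsilon).\tag{4}$$

For $t\le\inf f_0$, the function $g=(t-f)^+$ is nondecreasing in $t$. For $t\ge\sup f_0$, the function $g=f_0-\min(t,f)$ is nonincreasing in $t$. Moving $t$ to the nearest point of $\bar{\mathcal T}$ therefore never decreases $g$, so it suffices to impose (4) for $t\in\bar{\mathcal T}$.

Fix such a $t$ and write $h(\xi):=g(x,\xi,t)$. It remains to show that (4) is equivalent to $L(x,t)\le0$.

**Step 2: $L(x,t)\le0$ implies (4).** Let $(\lambda,q)$ be feasible in (3), and let $\mathbb P$ lie in the ball. Under any coupling of $\xi\sim\mathbb P$ and $\zeta\sim\hat{\mathbb P}$, almost surely

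$$h(\xi)\le\lambda\|\xi-\zeta\|+\min\{q_i:\hat\xi_i=\zeta\}.$$

Taking expectations and then the infimum over couplings gives $\mathbb E_{\mathbb P}[h]\le\lambda\epsilon+\frac1M\sum_iq_i$. Hence $\mathbb E_{\mathbb P}[h]\le L(x,t)$.

**Step 3: (4) implies $L(x,t)\le0$.** For a perturbed sample $z=(z_1,\dots,z_M)\in\Xi^M$, define its average loss and its remaining transport budget by

$$H(z):=\frac1M\sum_ih(z_i),\qquad S(z):=\epsilon-\frac1M\sum_i\|z_i-\hat\xi_i\|.$$

Take $y,z\in\Xi^M$ and $\alpha\ge0$. Split the mass of each observation $\hat\xi_i$ between $z_i$ and $y_i$ in the ratio $1:\alpha$. This transport costs $\epsilon-\frac{S(z)+\alpha S(y)}{1+\alpha}$, and the resulting distribution gives $h$ the mean $\frac{H(z)+\alpha H(y)}{1+\alpha}$. So (4) yields

$$S(z)+\alpha S(y)\ge0\quad\Longrightarrow\quad H(z)+\alpha H(y)\le0.\tag{5}$$

Set

$$\lambda:=\inf\left\{\frac{-H(y)}{S(y)}\ :\ y\in\Xi^M,\ S(y)>0\right\}.\tag{6}$$

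The unperturbed sample has $S=\epsilon>0$, so this set is nonempty. Its elements are nonnegative by the case $\alpha=0$ of (5). Thus $0\le\lambda<\infty$. Moreover,

$$H(z)+\lambda S(z)\le0\qquad\forall z\in\Xi^M.\tag{7}$$

If $S(z)>0$, this is immediate from (6). If $S(z)\le0$, take any $y$ with $S(y)>0$ and apply (5) with $\alpha=-S(z)/S(y)$. This gives

$$H(z)+\frac{-H(y)}{S(y)}\,S(z)\le0,$$

and letting the ratio tend to $\lambda$ proves (7).

Written out, (7) says

$$\lambda\epsilon+\frac1M\sum_i\big[h(z_i)-\lambda\|z_i-\hat\xi_i\|\big]\le0\qquad\forall z_1,\dots,z_M\in\Xi.$$

Let $q_i$ be the supremum of the $i$-th bracket over $z_i\in\Xi$. Since the $z_i$ vary independently, every $q_i$ is finite and $\lambda\epsilon+\frac1M\sum_iq_i\le0$. The pair $(\lambda,q)$ is feasible in (3), so $L(x,t)\le0$. $\blacksquare$

### 3.3 Consequences

**Remark 2 (The value of $L$).** Under the hypotheses of Theorem 2, let $v$ be the supremum of $\mathbb E_{\mathbb P}[h]$ over the ball. Step 2 gives $v\le L(x,t)$. If $v<\infty$, apply Step 3 to $h-v$ and add $v$ to each $q_i$. This produces a feasible point of (3) with objective at most $v$. So $L(x,t)=v$, and the infimum in (3) is attained when it is finite. The known strong duality is thus an output of the argument.

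**Remark 3 (The linear case).** Peng and Delage also observe that polyhedral data give a multistage robust *linear* problem. Suppose that $\mathcal X$ and $\Xi$ are polyhedra and that the norm is $\ell_1$ or $\ell_\infty$. Suppose also that $f=\min_na_n(x,\xi)$ and $f_0=\min_kb_k(\xi)$, with finitely many pieces that are affine in each argument.

The $i$-th constraint of (3) is then equivalent to requiring

$$-u-\lambda r\le q_i,\qquad t-a_n(x,\xi)-u-\lambda r\le q_i\quad\forall n,$$

for all $(\xi,u,r)$ such that

$$\xi\in\Xi,\qquad u\ge0,\qquad u\ge t-b_k(\xi)\ \ \forall k,\qquad r\ge\|\xi-\hat\xi_i\|.$$

Indeed, because $\lambda\ge0$, the worst choices are $u=(t-f_0(\xi))^+$ and $r=\|\xi-\hat\xi_i\|$. The second display defines a polyhedron in $(t,\xi,u,r)$. The first is affine in these uncertain quantities and, separately, in the decisions $(x,\lambda,q)$.

## 4. Conclusion

- On a non-atomic ambiguous space, the characterization of DRSOSD is a chain of two equivalences.
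- For an empirical Wasserstein ball of finite positive radius, the multistage reformulation follows from the mixing inequality (5) and the explicit multiplier (6).
- That reformulation needs only integrability of the performance functions. Piecewise linearity and the choice of norm serve only to make the resulting problem linear.
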